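# The Per-instance Privacy Cost of Publishing Leverage Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

The privacy report of Redberg and Wang (2021) lets anyone estimate her per-instance privacy loss under objective perturbation. One ingredient is a published function that approximates leverage scores. Publishing it has a per-instance cost of its own, and we ask how small that cost can be relative to the leverage term being reported.

Consider at most $n$ points in the unit ball of $\mathbb R^d$, a ridge parameter $\lambda\ge1$ with $n/\lambda$ large, and a report with constant relative accuracy and confidence for each fixed query, in or out of the dataset. If the cost is bounded at every outcome, the optimal ratio is $\Theta(\min\{d,\log(n/\lambda)\})$. We also determine its dependence on accuracy and confidence. If a privacy failure probability $\delta\le n^{-2}$ is allowed and $\log d\le\sqrt{\log(1/\delta)}$, the optimal ratio is $\Theta(\min\{d,\log(n/\lambda),\sqrt{\log(1/\delta)}\})$. Finally, we find the least regularization that permits such a report under pure differential privacy. It stays bounded as $d$ grows.

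## 1 Introduction

Differential privacy (DP) describes an algorithm by its worst-case privacy loss. Per-instance DP (pDP) describes the loss of one individual relative to one dataset, which is often far smaller (Wang, 2019). Since this loss depends on other people's data, telling someone its value is itself a data release.

Redberg and Wang (2021) showed how to make that release for objective perturbation. For generalized linear models, they express the loss through a leverage score and two gradient terms, and they publish a noisy Hessian from which leverage scores can be estimated. They ask that such a report be accurate, that it add little DP and pDP loss, and that its own loss can be shared without a further report.

Their Hessian release meets the second requirement only in part. Its cost to an individual does not shrink when the dataset hides her well, so the cost can exceed her leverage term by a factor linear in $n$. It also needs regularization that grows as $\sqrt d$.

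We determine how far both features can be improved. The *overhead* of a report is the largest ratio between its own pDP loss and the leverage term it reports. Throughout, accuracy is required for each fixed query, in or out of the dataset. The overhead results assume $\lambda\ge1$ and that $n/\lambda$ exceeds a fixed polynomial in the accuracy parameters.

- We prove that any report with constant relative accuracy has overhead $\Omega(\min\{d,\log(n/\lambda)\})$ when its loss is bounded at every outcome.
- We give matching algorithms. The upper and lower bounds agree up to universal constants jointly in the dimension, dataset size, regularization, accuracy and confidence.
- For fixed accuracy and confidence and $\delta\le n^{-2}$, we determine the optimal $(\epsilon,\delta)$-pDP overhead up to constant factors and an additive $\log d$. It is unbounded even for inverse-polynomial $\delta$.
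- We determine the least regularization for a pure $\epsilon$-DP report with $\epsilon\le1$. At fixed accuracy and confidence it is $\Theta(1/\epsilon)$ in every dimension, the order that objective perturbation already requires.

These results concern the leverage term. We do not change how the gradient terms are reported.

### 1.1 Related Work

Wang (2019) connected pDP to leverage scores and raised the question of publishing pDP losses. Our starting point is Algorithm 2 and Theorem 10 of Redberg and Wang (2021). Redberg et al. (2023) later sharpened the analysis of objective perturbation itself. Asi et al. (2025) privately certify extreme Hessian eigenvalues and the sensitivity of a direction chosen before the release. Additive matrix releases (Dwork et al., 2014; d'Orsi and Novikov, 2025) are accurate in all directions at once, with error that grows with $d$.

The closest algorithmic work shows that Gaussian samples with a data-dependent covariance are approximately private (Blocki et al., 2012; Alabi et al., 2023; Lev et al., 2025). Applied to the inverse Hessian, this idea already gives a dimension-free report with overhead $O(\log(1/\delta))$ at fixed accuracy and confidence (Example 3). Its loss is unbounded over outcomes. We know of no earlier lower bound on the overhead.

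Our lower bounds combine packing (Hardt and Talwar, 2010) with two ideas from sketching: decoding geometric scales in sequence (Do Ba et al., 2010), and using high confidence to decode blocks (Jayram and Woodruff, 2013). Our algorithms draw on leverage-score sampling (Spielman and Srivastava, 2011), amplification by subsampling (Kasiviswanathan et al., 2011), and invariant mechanisms on positive definite matrices (Reimherr et al., 2021). Fay et al. (2023) analyze private importance sampling when each sampling probability depends on one record. Ours depend on the whole dataset.

## 2 Preliminaries

### 2.1 Symbols and Notation

Logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, which we have not optimized. We write $u=e^{\pm t}v$ for $e^{-t}v\le u\le e^tv$. Datasets are multisets, and $D+a$ is $D$ with the point $a$ added.

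We fix an accuracy $0<\alpha\le1$ and a failure probability $0<\rho\le0.01$, and set
$$L=\log(1/\rho),\qquad k=L/\alpha^2,\qquad \kappa=n/\lambda .$$
For $A\succ0$, the density of a $d\times m$ matrix $G$ with independent $\mathcal N(0,A^{-1})$ columns is
$$q_A(G)=(2\pi)^{-md/2}\det(A)^{m/2}\,e^{-\operatorname{tr}(G^TAG)/2}.$$

### 2.2 Differential Privacy

Let $P_D$ denote the output law of an algorithm on dataset $D$.

**Definition 1** (Per-instance DP). An algorithm is $(\epsilon,\delta)$-pDP at $(D,a)$ if, for every event $E$,
$$P_D(E)\le e^\epsilon P_{D+a}(E)+\delta\quad\text{and}\quad P_{D+a}(E)\le e^\epsilon P_D(E)+\delta .$$
It is $\epsilon$-DP if it is $(\epsilon,0)$-pDP at every $(D,a)$.

The *ex-post* pDP loss at an outcome is $|\log(dP_{D+a}/dP_D)|$ evaluated there. Thus $(\epsilon,0)$-pDP bounds the ex-post loss by $\epsilon$ at almost every outcome.

### 2.3 Objective Perturbation

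Let $\ell(\theta;z)=f(x^T\theta;y)$ for $z=(x,y)$, with $\|x\|\le1$ and the loss scaled so that $0\le f''\le1$. Let $J(\theta)=\sum_i\ell(\theta;z_i)+\frac\lambda2\|\theta\|^2$. Objective perturbation releases the minimizer $\hat\theta^P$ of $J(\theta)+b^T\theta$, where $b\sim\mathcal N(0,\sigma^2I)$.

Once $\hat\theta^P$ is public, each record determines a vector $a=\sqrt{f''(x^T\hat\theta^P;y)}\,x$ in the unit ball. We identify records with these vectors and define
$$H_D=\lambda I+\sum_{a_i\in D}a_ia_i^T,\qquad \mu_D(a)=a^TH_D^{-1}a,$$
$$\Lambda(D,a)=\log\big(1+\mu_D(a)\big)=\log\det H_{D+a}-\log\det H_D .$$
By Theorem 6 and Corollary 7 of Redberg and Wang (2021), the ex-post loss of $\hat\theta^P$ for adding $z$ is
$$\Big|-\Lambda(D,a)+\frac{\|\nabla\ell(\hat\theta^P;z)\|^2}{2\sigma^2}+\frac{\nabla J(\hat\theta^P)^T\nabla\ell(\hat\theta^P;z)}{\sigma^2}\Big| .$$
We call $\Lambda$ the *leverage term*. It is at most $1/\lambda$, and it is the entire loss when the individual's gradient vanishes. For example, with $f(t;y)=\log\cosh(t-y)$, zero labels and $\hat\theta^P=0$, every gradient vanishes and $a=x$.

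### 2.4 Problem Setting

All guarantees below are conditional on $\hat\theta^P$. Datasets consist of at most $n$ points in the unit ball of $\mathbb R^d$.

**Definition 2** (Report and overhead). A *report* is a randomized algorithm that outputs a function $\hat\mu$ on the unit ball. It is *$(\alpha,\rho)$-accurate* if, for every $D$ and every fixed $x$,
$$\Pr\big[\hat\mu(x)=e^{\pm\alpha}\mu_D(x)\big]\ge1-\rho .$$
It has *$\delta$-overhead* $C$ if it is $(C\Lambda(D,a),\delta)$-pDP at every $(D,a)$ with $|D|<n$. We write $C^*_\delta$ for the infimum of $C$ over accurate reports.

Theorem 10 of Redberg and Wang also guarantees accuracy for a fixed query, although their Hessian estimate is accurate for all queries at once.

**Example 3** (Two baselines). Let $\lambda\ge1$. Redberg and Wang add symmetric Gaussian noise of scale $\sigma_3\lesssim\lambda/\sqrt d$ to $H_D$. The resulting log-likelihood ratio has standard deviation $\|a\|^2/(\sqrt2\sigma_3)$ on every dataset. If $a=e_1$ and $D$ contains $n-1$ copies of $e_1$, then $\Lambda\le1/n$. The typical loss from the report is therefore $\Omega(\kappa\sqrt d)$ times the term being reported.

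Alternatively, sample $G\sim q_{H_D}$ with $m=\lceil144k\rceil$ and publish $\hat\mu(x)=\|G^Tx\|^2/m$. This is accurate by Lemma 15(a). The log-likelihood ratio is $\frac m2\Lambda-\frac12\|G^Ta\|^2$, so a $\chi^2$ tail bound gives $\delta$-overhead $O(k+\log(1/\delta))$. The $0$-overhead is infinite.

**Problem statement.** How small is $C^*_\delta$? In particular, can a report cost each individual only a constant multiple of the leverage term it tells her?

## 3 The Cost of Publishing Leverage Scores

### 3.1 The optimal overhead

In high dimension, a constant multiple is impossible.

**Theorem 4** (Overhead at every outcome). *Let $\lambda\ge1$ and $\kappa\ge k^4$. For every $d\ge1$,*
$$C_0^*\asymp\min\Big\{k\log\kappa,\ \sqrt{(d+k)(d+L)}\Big\}.$$
*In particular, $C^*_0=\Theta(\min\{d,\log(n/\lambda)\})$ for fixed $\alpha$ and $\rho$.*

*Proof sketch.* Along a path of insertions and deletions, a report with overhead $C$ loses at most $C$ times the total variation of $\log\det H$. We place the data on an $N$-dimensional subspace of $\mathbb R^{N+r}$. To change the subspace, we insert the new data before deleting the old. The $N$ large eigenvalues change by constant factors, and only $r$ small ones grow, so the loss is $O(C(N+r\log\kappa))$.

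Leverage scores measure distance to the subspace. An accurate report therefore lets us locate the subspace one scale at a time, which reveals $\Omega(Nr\log\kappa)$ bits when $r\lesssim k$. Taking $N\asymp r\log\kappa$, or as large as $d$ allows, gives $C\gtrsim\min\{d,k\log\kappa\}$. A single-scale construction supplies the remaining dependence on $\alpha$ and $\rho$. Appendix A gives the full lower bound, and Propositions 6 and 7 give the upper bound. ∎

Pure DP often incurs a logarithm of the parameter range already in one dimension. The logarithm here has a different origin: for any fixed $d$, the overhead stays bounded as $n\to\infty$.

Part of the obstruction survives when $\delta>0$.

**Theorem 5** (Overhead with $\delta>0$). *Fix $\alpha$ and $\rho$. There are constants $c,c'>0$, depending only on them, such that for $\lambda\ge1$, $\kappa\ge k^4$ and $0<\delta\le n^{-2}$,*
$$c\min\Big\{d,\ \log\kappa,\ \sqrt{\log\tfrac1\delta}\Big\}\le C^*_\delta\le c'\min\Big\{d,\ \log\kappa,\ \sqrt{\log\tfrac1\delta}+\log d\Big\}.$$

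The bounds match when $\log d\le\sqrt{\log(1/\delta)}$. In that range they replace the $\log(1/\delta)$ of Gaussian sampling by its square root. The proof is in Appendices A.3 and B.3.

### 3.2 Releasing the leverage scores

Adding a point to $A$ can decrease $q_A(G)$ without limit, but can increase it only by a determinant factor. Subsampling controls the decrease, because the new point is usually absent. To make the cost proportional to leverage, we sample at rates proportional to leverage. A rejection step then controls the determinant factor when the subsample is nearly singular.

For a parameter $K\ge100$, let
$$m=\lceil144k\rceil,\quad\gamma=4\log K,\quad B=2m\gamma,\quad
\psi(y)=\begin{cases}\log y,&y\ge\frac12,\\ -\log2-\gamma(\frac12-y),&0\le y<\frac12.\end{cases}\tag{1}$$

> **Algorithm 1: Leverage report** (with $K=\kappa$)
>
> **Input:** dataset $D$, regularization $\lambda$, parameters $\alpha,\rho,n$.
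>
> 1. For each nonzero $a_i\in D$, set $b_i=B\mu_D(a_i)$. Independently draw a Poisson$(b_i)$ number of weights $w$, each uniform on $[0,2/b_i]$. Let $S$ collect the pairs $(i,w)$.
> 2. Set $H_S=\lambda I+\sum_{(i,w)\in S}w\,a_ia_i^T$ and $Y=H_D^{-1/2}H_SH_D^{-1/2}$.
> 3. Accept with probability $\exp\big(\frac m2\operatorname{tr}(\psi(Y)-\log Y)\big)$. Otherwise return to Step 1.
> 4. Draw $G\sim q_{H_S}$.
>
> **Output:** the function $\hat\mu(x)=\|G^Tx\|^2/m$.

**Proposition 6.** *If $\kappa\ge100$, Algorithm 1 is $(\alpha,\rho)$-accurate and has $0$-overhead $80\lceil144k\rceil\log\kappa$. Each round accepts with probability at least $1-\rho^2$.*

In low dimension, the dependence on $n$ can be removed by giving a Wishart matrix heavier tails.

**Proposition 7.** *For all $\lambda>0$ and all $n$, there is an $(\alpha,\rho)$-accurate report with $0$-overhead $O\big(\sqrt{(d+k)(d+L)}\big)$.*

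Both propositions are proved in Appendix B.

### 3.3 The privacy report

We next turn to the worst-case budget. The Hessian release of Redberg and Wang needs $\lambda\gtrsim\sigma_3\sqrt d$, which is of order $\sqrt{d\log(1/\delta)}/\epsilon$ under the usual Gaussian calibration.

**Theorem 8** (Least regularization). *Let $0<\epsilon\le1$, $n\ge k/\epsilon$, and*
$$\lambda^*=\frac1\epsilon\min\Big\{k,\ \sqrt{k(d+L)}\Big\}.$$
*For universal constants $c,c'>0$, an $(\alpha,\rho)$-accurate $\epsilon$-DP report exists if $\lambda\ge c'\lambda^*$, and none exists if $\lambda\le c\lambda^*$.*

The proof is in Appendices A.2 and B.4. Any of our reports can replace the Hessian step of the original privacy report, as follows.

**Corollary 9.** *Let $\lambda\ge2$, and let $\hat\mu$ come from an $(\alpha,\rho)$-accurate report on $D$. For a fixed individual $a$, let $\Lambda_a$ be her leverage term, for insertion or for deletion. Set $\overline\Lambda_a=-\log\big(1-\min\{e^\alpha\hat\mu(a),1/\lambda\}\big)$. With probability at least $1-\rho$,*
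$$\Lambda_a\le\overline\Lambda_a\le e^{2\alpha}\,\frac{\lambda+1}{\lambda-1}\,\Lambda_a .$$

*Proof.* Let $\mu=\mu_D(a)\le1/\lambda$. The term $\Lambda_a$ equals $\log(1+\mu)$ for insertion and $-\log(1-\mu)$ for deletion. On the accuracy event, the minimum lies in $[\mu,e^{2\alpha}\mu]$. Now use $\frac t{1+t}\le\log(1+t)\le-\log(1-t)\le\frac t{1-t}$. ∎

**A report that covers its own cost.** If the report has $0$-overhead $C$, then on the same event $C\overline\Lambda_a$ bounds the ex-post loss of the report itself. The individual computes this from her own record and the public output, so no second report is needed.

## 4 Conclusion

We have determined the per-instance cost of publishing the leverage term of objective perturbation. At constant accuracy and confidence, the best ratio between that cost and the reported term, over all outcomes, is $\Theta(\min\{d,\log(n/\lambda)\})$. We have also shown that fixed-query accuracy needs no growth of the regularization with dimension, even under pure DP.

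Two questions remain. We do not know whether the $\log d$ term in Theorem 5 is necessary. Our lower bounds also query points outside the dataset, so a report that serves only its members might be cheaper.

# Appendix

## A Proofs of the Lower Bounds

### A.1 Paths and decoding

A *path* is a sequence of datasets of size at most $n$ in which each step inserts or deletes one point. Its *length* is the total variation of $\log\det H$ along it. Suppose a report has $\delta$-overhead $C$, and a path with $g$ steps and length $\mathcal L$ joins $D$ to $D'$. Applying Definition 1 at each step gives
$$P_D(E)\le e^{C\mathcal L}\big(P_{D'}(E)+g\delta\big).\tag{2}$$

Split $\xi\in\{\pm1\}^M$ into ordered blocks $\xi_1,\xi_2,\dots$ of length $s$, where $1\le s\le L/2$. A family of datasets $(D_\xi)$ is *decodable* if there are queries $x(b,\xi_{<b},u)$, for each block $b$ and each $u\in\{\pm1\}^s$, such that
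$$\mu_{D_\xi}\big(x(b,\xi_{<b},u)\big)>e^{2\alpha}\mu_{D_\xi}\big(x(b,\xi_{<b},\xi_b)\big)\tag{3}$$
whenever $u$ and $\xi_b$ differ in more than $s/8$ places.

**Lemma 10.** *Let $(D_\xi)$ be decodable. Suppose an $(\alpha,\rho)$-accurate report satisfies $P_{D_\xi}(E)\le e^RP_0(E)+\delta'$ for all $\xi$ and $E$, where $P_0$ is a probability measure, $R\ge0$ and $\delta'\le1/32$. Then $R\ge M/16$.*

*Proof.* Let $\xi$ be uniform. Given $\xi_{<b}$ and $\hat\mu$, estimate $\xi_b$ by a minimizer of $u\mapsto\hat\mu(x(b,\xi_{<b},u))$. Conditionally on $\xi$, these $2^s$ queries are fixed, so all are accurate except with probability $2^s\rho\le1/8$. In that case (3) leaves at most $s/8$ errors. The expected fraction of errors is therefore at most $1/4$.

Let $h_2$ be the binary entropy. Fano's inequality for each bit and concavity of $h_2$ bound the conditional entropy of $\xi_b$ given $(\xi_{<b},\hat\mu)$ by $s\,h_2(1/4)$. The chain rule gives
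$$I(\xi;\hat\mu)\ge M\big(\log2-h_2(1/4)\big)\ge M/8 .$$

The measure $\min\{P_{D_\xi},e^RP_0\}$ has mass at least $1-\delta'$. Hence $P_{D_\xi}=(1-\delta')P'_\xi+\delta'P''_\xi$ for probability measures with $(1-\delta')P'_\xi\le e^RP_0$. Mutual information is convex in the channel, so
$$I(\xi;\hat\mu)\le(1-\delta')\log\frac{e^R}{1-\delta'}+\delta'M\le R+2\delta'M\le R+M/16 .\qquad∎$$

### A.2 A single scale

The next lemma is the lower bound of Theorem 8.

**Lemma 11.** *If $\epsilon\le1$ and $n\ge k/\epsilon$, every $(\alpha,\rho)$-accurate $\epsilon$-DP report has $\epsilon\lambda\gtrsim\sqrt{kk'}$, where $k'=\min\{k,d+L\}$.*

*Proof.* Compare the empty dataset with $g=\lfloor L/(2\epsilon)\rfloor\ge L/(4\epsilon)$ copies of $e_1$. Their values of $\mu(e_1)$ differ by the factor $1+g/\lambda$. If this exceeds $e^{2\alpha}$, the two accuracy events are disjoint, and group privacy gives $1-\rho\le e^{L/2}\rho$, which is false. Thus $g/\lambda\le e^{2\alpha}-1\le7\alpha$, and $\epsilon\lambda\ge\sqrt{kL}/28$. With $c_0=112^2$, this proves the lemma when $k'\le40c_0L$.

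Otherwise set
$$s=\lfloor L/2\rfloor,\qquad J=\lfloor k'/(c_0L)\rfloor,\qquad r=Js,\qquad g=\lfloor r/(20\epsilon)\rfloor .$$
Then $40\le r\le d-1$ and $r/(40\epsilon)\le g\le n$. For $\xi\in\{\pm1\}^r$, let $D_\xi$ contain $g$ copies of $(1,\xi/\sqrt r)/\sqrt2$, padded with zeros. Since $P_{D_\xi}\le e^{r/20}P_\emptyset$, Lemma 10 shows that this family is not decodable.

Let $\bar u\in\mathbb R^r$ equal $u/\sqrt s$ on block $b$ and zero elsewhere, and take the query $x_u=(1,\bar u)/\sqrt2$. With $t=g/\lambda$, the Sherman–Morrison formula gives
$$\lambda\mu_{D_\xi}(x_u)=1-\frac{t}{4(1+t)}\Big(1+\frac{\langle\bar u,\xi\rangle}{\sqrt r}\Big)^2\le1 .$$
If $u$ differs from $\xi_b$ in $h>s/8$ places, this exceeds its value at $u=\xi_b$ by at least
$$\frac t{1+t}\cdot\frac h{\sqrt{rs}}>\frac t{1+t}\cdot\frac1{8\sqrt J}.$$
Because (3) fails for some such $u$, we have $t/(1+t)\le56\alpha\sqrt J\le1/2$. Hence $t\le112\alpha\sqrt J$, and
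$$\epsilon\lambda=\epsilon g/t\gtrsim s\sqrt J/\alpha\asymp\sqrt{kk'} .\qquad∎$$

### A.3 Many scales

**Lemma 12.** *Let $\lambda\ge1$. Let $N,T,J,s$ be positive integers, and put $r=Js$ and $K=N\alpha^{-2}40^{2T+2}$. Suppose*
$$s\le L/2,\qquad J\le\max\{1,(648\alpha)^{-2}\},\qquad N+r\le d,\qquad 6KN\le\kappa .$$
*Then there are a decodable family with $M=NTr$ and a dataset $D_0$ such that each member of the family is joined to $D_0$ by a path with at most $n$ steps and length at most $3(N+r)+2r\log(1+K)$.*

*Proof.* We work in $\mathbb R^N\times\mathbb R^r$. The remaining coordinates affect neither the queries nor the path lengths.

**The datasets.** Write $\xi=(\xi^{t,j})_{t\le T,\,j\le N}$ with $\xi^{t,j}\in\{\pm1\}^r$. Split each $\xi^{t,j}$ into $J$ blocks, and order all blocks so that smaller $t$ comes first. Let $\beta=1/40$ and $\eta=\alpha/\sqrt N$. Let $\Delta\in\mathbb R^{r\times N}$ have columns
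$$\Delta_j=\eta\sum_{t=1}^T\beta^t\,\xi^{t,j}/\sqrt r .$$
Then $\|\Delta\|\le\|\Delta\|_F\le\alpha/2$.

Put $g=\lceil2\lambda K\rceil$. The dataset $D_\xi$ contains $g$ copies of $\sqrt{\lambda K/g}\,(e_j,\Delta_j)$ for each $j$. These points lie in the unit ball. Define $D_0$ in the same way with $\Delta=0$. With
$$A=\begin{pmatrix}I&0\\\Delta&I\end{pmatrix},\qquad\Pi=\begin{pmatrix}I&0\\0&0\end{pmatrix},$$
we have $H_{D_\xi}/\lambda=I+KA\Pi A^T$.

**The path.** Starting from $D_0$, insert all of $D_\xi$ and then delete $D_0$. The number of steps and the largest size are both $2Ng\le6\lambda KN\le n$. At the endpoints,
$$\det(H_{D_0}/\lambda)=(1+K)^N,\qquad\det(H_{D_\xi}/\lambda)=\det\big(I+K(I+\Delta^T\Delta)\big)\ge(1+K)^N .$$
At the midpoint, $\|H/\lambda\|\le3(1+K)$. The determinant is monotone on each half of the path, so the length is at most
$$2(N+r)\log\big(3(1+K)\big)-2N\log(1+K)\le3(N+r)+2r\log(1+K).$$

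**Leverage as distance.** Since $\|A\|,\|A^{-1}\|\le1+\alpha/2$, we have $e^{-\alpha}I\preceq AA^T\preceq e^\alpha I$. Thus $H_{D_\xi}/\lambda$ is within a factor $e^{\pm\alpha}$ of $A(I+K\Pi)A^T$ in the semidefinite order. Inverting, for every $z\in\mathbb R^r$,
$$\lambda\mu_{D_\xi}\big((e_j,z)\big)=e^{\pm\alpha}\Big(\frac1{1+K}+\|z-\Delta_j\|^2\Big).\tag{4}$$

**The queries.** Fix a block of $\xi^{t,j}$ with true value $u^*$. Let $\bar u\in\mathbb R^r$ equal $u/\sqrt s$ on that block and zero elsewhere. Query the point $\frac12(e_j,z)$, where
$$z=\eta\Big(\sum_{t'<t}\beta^{t'}\xi^{t',j}/\sqrt r+\beta^t\bar u\Big).$$
This point lies in the unit ball and depends only on $u$ and earlier blocks. By (4), its leverage score is $e^{\pm\alpha}Q(u)$ times a factor independent of $u$, where
$$Q(u)=\zeta+\|\bar u-w\|^2,\qquad w=\sum_{t'\ge t}\beta^{t'-t}\xi^{t',j}/\sqrt r,\qquad\zeta=\frac1{(1+K)\eta^2\beta^{2t}}\le\beta^2 .$$
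Each coordinate of $w$ is within $2\beta/\sqrt r$ of the corresponding coordinate of $\xi^{t,j}/\sqrt r$. So if $u$ has $h>s/8$ errors,
$$Q(u)-Q(u^*)=2\langle\bar u^*-\bar u,w\rangle\ge\frac{2h}{\sqrt{rs}}>\frac1{4\sqrt J}.$$

If $J=1$, then $Q(u^*)\le5\beta^2$. If $J>1$, then $Q(u^*)\le3$ and $\sqrt J\le1/(648\alpha)$. In both cases
$$(e^{4\alpha}-1)Q(u^*)\le54\alpha\,Q(u^*)\le\frac1{4\sqrt J}.$$
Hence $Q(u)>e^{4\alpha}Q(u^*)$, which implies (3). ∎

We can now prove the lower bounds of Theorems 4 and 5. Let an accurate report have $\delta$-overhead $C$, with $0\le\delta\le n^{-2}$. Note that $n\ge k^4>400$.

First, $C\ge1$. To see this, compare the empty dataset with $\lceil7\lambda\rceil$ copies of $e_1$. Their values of $\mu(e_1)$ differ by a factor in $[8,9]$, so the accuracy events are disjoint. Then (2) gives $0.99\le9^C(0.01+1/n)$.

*Proof of the lower bound in Theorem 4.* Run the report on points divided by $\sqrt C$, and divide its output by $C$. The result is an accurate report for regularization $C\lambda$, and it is $(1/\lambda)$-DP. Since $k\lambda\le n$, Lemma 11 gives
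$$C\gtrsim\sqrt{k\min\{k,d+L\}} .\tag{5}$$

We next show that
$$C\gtrsim\min\{d,\ k\log\kappa\}.\tag{6}$$
Let $T$ be the largest positive integer with $6T^240^{2T+2}\le\kappa^{1/4}$. If there is none, or if $d=1$, then (6) follows from (5). Otherwise $T\asymp\log\kappa$.

Take $s=\min\{\lfloor L/2\rfloor,\lfloor d/2\rfloor\}$. Take the largest integer $J\le\max\{1,(648\alpha)^{-2}\}$ with $r=Js\le d/2$. Then $r\le k$ and $r\asymp\min\{d,k\}$. Set
$$N=\min\{\lfloor d/2\rfloor,\ rT\}\asymp\min\{d,kT\}.$$
Lemma 12 applies, because $6KN\le k^3\cdot6T^240^{2T+2}\le\kappa$. Its paths have length $O(rT)$, since $N\le rT$ and $K\le\kappa$. By (2) and Lemma 10, $C\,rT\gtrsim NTr$, which is (6).

If $d\le k$, the right side of (5) is at least $\frac12\sqrt{(d+k)(d+L)}$. If $d>k$, then $\sqrt{(d+k)(d+L)}\le2d$, and (6) gives the claim. ∎

*Proof of the lower bound in Theorem 5.* The report is also $(1,\rho)$-accurate, so we may take $\alpha=1$. Let $N$ be the largest positive integer with
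$$N+1\le d,\qquad6N^240^{2N+2}\le\kappa,\qquad N^2\le\log(1/\delta).$$
If there is none, $C\ge1$ suffices. Otherwise $N\asymp\min\{d,\log\kappa,\sqrt{\log(1/\delta)}\}$.

Apply Lemma 12 with $s=J=1$ and $T=N$. Then $M=N^2$, and the paths have length at most $40N$. If $C\le N/1280$, inequality (2) gives the hypothesis of Lemma 10 with
$$R=N^2/32,\qquad\delta'=n\delta e^R\le\delta^{15/32}\le1/32 .$$
This contradicts $R\ge M/16$. Hence $C>N/1280$. ∎

## B Proofs of the Upper Bounds

### B.1 Algorithm 1

We keep $K\ge100$ in (1) general, for use in Appendix B.3. The sample $S$ is a Poisson process. Its intensity $\nu_D$ has density $b_i^2/2$ on $\{i\}\times[0,2/b_i]$. For $H\succ0$, define
$$F_H(S,G)=(2\pi)^{-md/2}\det(H)^{m/2}\exp\Big(\tfrac m2\operatorname{tr}\psi\big(H^{-1/2}H_SH^{-1/2}\big)-\tfrac12\operatorname{tr}(G^TH_SG)\Big),$$
and let $f_D(G)=\mathbb E_{S\sim\nu_D}F_{H_D}(S,G)$.

**Lemma 13.** *For all $D$, $a$ and $G$, we have $|\log f_{D+a}(G)-\log f_D(G)|\le5B\Lambda(D,a)$.*

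*Proof.* Write $H=H_D$, $\nu=\nu_D$, $\mu=\mu_D(a)$ and $\Lambda=\Lambda(D,a)$. Primes denote the corresponding objects for $D+a$. The function $\psi$ is increasing, with $\psi'(y)\le\gamma$ and $y\psi'(y)\le\gamma/2$.

**Changing the matrix.** Fix $S$. The matrix inside $\psi$ has the same eigenvalues as $H_S^{1/2}H^{-1}H_S^{1/2}$. Replacing $H$ by $H'$ weakly decreases each ordered eigenvalue, and decreases the sum of their logarithms by exactly $\Lambda$. So $\operatorname{tr}\psi$ decreases by an amount in $[0,\gamma\Lambda/2]$, while $\log\det H$ increases by $\Lambda$. Therefore
$$|\log F_{H'}(S,G)-\log F_H(S,G)|\le m\gamma\Lambda/4\le B\Lambda .\tag{7}$$

**Changing the intensity.** By Sherman–Morrison,
$$\sum_{a_i\in D}(b_i-b_i')=B\sum_i\frac{(a_i^TH^{-1}a)^2}{1+\mu}\le\frac{B\mu}{1+\mu}\le B\Lambda ,$$
and every summand is nonnegative. The $L^1$ distance between the two intensities for point $i$ is
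$$\frac{b_i^2-b_i'^2}{b_i}+\frac{b_i'(b_i-b_i')}{b_i}\le3(b_i-b_i').$$
The new point has total intensity $B\mu/(1+\mu)$. Hence $\|\nu-\nu'\|_1\le4B\Lambda$.

Under either intensity, every pair $(i,w)$ satisfies $w\,a_i^TH'^{-1}a_i\le2/B$. Adding such a pair to $S$ weakly increases the ordered eigenvalues of $H'^{-1/2}H_SH'^{-1/2}$, by at most $2/B$ in total. It also weakly increases $\operatorname{tr}(G^TH_SG)$. So it multiplies $F=F_{H'}(\cdot,G)$ by at most $e^{m\gamma/B}\le2$. In particular, all the expectations below are finite.

Let $\nu_0=\min\{\nu,\nu'\}$ and $t=\|\nu-\nu_0\|_1$. A process with intensity $\nu$ is a process with intensity $\nu_0$ together with $X\sim\text{Poisson}(t)$ independent extra pairs. Since $\Pr[X=0]=e^{-t}$ and $\mathbb E\,2^X=e^t$,
$$e^{-t}\,\mathbb E_{\nu_0}F\le\mathbb E_\nu F\le e^t\,\mathbb E_{\nu_0}F .$$
The same argument applies to $\nu'$. Thus $|\log\mathbb E_{\nu'}F-\log\mathbb E_\nu F|\le\|\nu-\nu'\|_1\le4B\Lambda$. Combining this with (7) proves the lemma. ∎

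The next proof follows the intrinsic-dimension argument of Minsker (2017).

**Lemma 14.** *If $\sum_i\mu_D(a_i)\le K$, then Steps 1 and 2 give $\|Y-I\|\le\alpha/3$ with probability at least $1-\rho^2$.*

*Proof.* Let $u_i=H_D^{-1/2}a_i$, $\mu_i=\|u_i\|^2$ and $U=\sum_iu_iu_i^T$. Then $U\preceq I$ and $\operatorname{tr}U\le K$. The total weight $W_i$ of point $i$ has mean $1$, and $Y-I=\sum_i(W_i-1)u_iu_i^T$.

For $|\theta|\le B/2$, every weight satisfies $|\theta\mu_iw|\le1$. Therefore
$$\log\mathbb E\,e^{\theta(W_i-1)u_iu_i^T}=\frac{u_iu_i^T}{\mu_i}\int_0^{2/b_i}\big(e^{\theta\mu_iw}-1-\theta\mu_iw\big)\frac{b_i^2}2\,dw\preceq\frac{2\theta^2}B\,u_iu_i^T .$$
Lemma 15(c), applied with both signs of $\theta$, gives
$$\mathbb E\operatorname{tr}\big(\cosh(\theta(Y-I))-I\big)\le\operatorname{tr}\big(e^{2\theta^2U/B}-I\big)\le Ke^{2\theta^2/B}.$$

Take $t=\alpha/3$ and $\theta=Bt/4$. Markov's inequality, with $\cosh v-1\ge e^v/4$ for $v\ge2$, yields
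$$\Pr[\|Y-I\|>t]\le4Ke^{-B\alpha^2/72}\le4K^{1-16L}\le\rho^2 .\qquad∎$$

*Proof of Proposition 6.* We have $\psi(y)\le\log y$ for $y\ge1/(2K)$. Indeed, this holds at $1/(2K)$ and at $1/2$, and between them $\psi$ is linear while $\log$ is concave. With $K=\kappa$, we have $Y\succeq\frac\lambda{\lambda+n}I\succeq\frac1{2K}I$. So Step 3 specifies a valid probability.

That probability times $q_{H_S}(G)$ equals $F_{H_D}(S,G)$. The density of $G$ is therefore $f_D/\int f_D$. Lemma 13 controls both the numerator and the denominator, which gives overhead $10B=80m\log\kappa$.

Since $\sum_i\mu_D(a_i)\le\kappa$, Lemma 14 applies. On its event, the round accepts and $x^TH_S^{-1}x=e^{\pm\alpha/2}\mu_D(x)$. Given $S$, the value $\hat\mu(x)$ is distributed as $x^TH_S^{-1}x\cdot\chi^2_m/m$. By Lemma 15(a), the total failure probability is at most $3\rho^2\le\rho$. ∎

### B.2 Proof of Proposition 7

In this section let $m=\lceil144(d+k)\rceil$ and $\eta=10\sqrt{(d+L)/m}\le1$. Put $V_0(s)=\frac m2(e^s-1-s)$. Let $V$ agree with $V_0$ on $[-\eta,\eta]$ and follow its tangent lines outside that interval. Then $V\le V_0$, and $V$ is convex and $m\eta$-Lipschitz. From $s^2/3\le e^s-1-s\le s^2$ on $[-1,1]$, we get
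$$V(s)\ge m\eta|s|/6\quad(|s|\ge\eta),\qquad V(s)\le m\eta^2/32\quad(|s|\le\eta/4).\tag{8}$$

Draw $Y\succ0$ with density proportional to $e^{-\operatorname{tr}V(\log Y)}$ with respect to the measure $\iota$ of Lemma 15(d). This density is integrable by (8), since $m\eta/6>d$. Release $W=H_D^{-1/2}YH_D^{-1/2}$ and set $\hat\mu(x)=x^TWx$.

**Privacy.** By invariance of $\iota$, the density of $W$ is proportional to
$$\exp\big(-\operatorname{tr}V(\log(W^{1/2}H_DW^{1/2}))\big),$$
with a normalizing constant independent of $D$. Adding $a$ weakly increases each ordered eigenvalue of $W^{1/2}H_DW^{1/2}$, and increases the sum of their logarithms by $\Lambda$. The overhead is thus at most $m\eta\lesssim\sqrt{(d+k)(d+L)}$.

**Accuracy.** Let $s_1,\dots,s_d$ be the log-eigenvalues of $Y$ in random order. Given the others, $s_1$ has density proportional to $e^{-V(s)}\Phi(s)$, where
$$\Phi(s)=\prod_{j\ge2}\big|\sinh((s-s_j)/2)\big| .$$
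The function $v\mapsto\log\frac{\sinh(v/2)}{v/2}$ is $\frac12$-Lipschitz. So for $|s|\ge\eta$ and $s'\in\mathcal I=[-\eta/4,\eta/4]$,
$$\log\left|\frac{\sinh((s-s_j)/2)}{\sinh((s'-s_j)/2)}\right|\le|s|+\log\Big(1+\frac{2|s|}{|s'-s_j|}\Big)\le|s|+\sqrt{\frac{2|s|}{|s'-s_j|}} .$$
The average of $|s'-s_j|^{-1/2}$ over $s'\in\mathcal I$ is at most $4/\sqrt\eta$. The right side therefore averages to at most $7|s|/\eta$. Summing over $j$ and applying Jensen's inequality gives
$$\Phi(s)\le e^{7d|s|/\eta}\cdot\frac2\eta\int_{\mathcal I}\Phi .$$
Using (8) and $m\eta^2=100(d+L)$, we obtain
$$\Pr[|s_1|>\eta]\le4e^{m\eta^2/32}\int_1^\infty e^{-(m\eta^2/6-7d)y}\,dy\le4e^{-6(d+L)} .$$
By a union bound, all $|s_j|\le\eta$ except with probability at most $\rho^2$.

Using $V_0$ in place of $V$ gives the Wishart law of Lemma 15(d). On the event that all $|s_j|\le\eta$, the density of $Y$ is at most the Wishart density: the numerators agree there, and $V\le V_0$ makes our normalizing constant larger.

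Finally, for $x\ne0$ we have $\hat\mu(x)/\mu_D(x)=u^TYu$ for a fixed unit vector $u$. Under the Wishart law this is distributed as $\chi^2_m/m$. The failure probability is at most $3\rho^2\le\rho$. ∎

### B.3 Proof of the upper bound in Theorem 5

The bounds $O(d)$ and $O(\log\kappa)$ follow from Propositions 6 and 7. For the remaining bound, we choose $K$ independently of $\kappa$ and penalize large outputs. Set
$$b=\sqrt{\log(1/\delta)}\ge1,\qquad\tau_0=12md/\rho,\qquad K=\tau_0e^b/\rho ,$$
with $m,\gamma,B,\psi$ as in (1). Let $\tau_D=\operatorname{tr}(G^TH_DG)$ and
$$\tilde f_D(G)=f_D(G)\,e^{-\tau_D/(2K)}\min\{1,(\tau_0/\tau_D)^b\},\qquad Z_D=\int\tilde f_D .$$
Draw $G$ from $\tilde f_D/Z_D$ and publish $\hat\mu(x)=\|G^Tx\|^2/m$.

**Total mass.** We have $\psi(y)\le\log(y+1/K)$ for all $y\ge0$, because $\psi$ is increasing and lies below $\log$ on $[1/(2K),\infty)$. Hence
$$F_{H_D}(S,G)\,e^{-\tau_D/(2K)}\le q_{H_S+H_D/K}(G).$$
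The right side is a probability density in $G$. It follows that
$$Z_D\le1,\qquad\int\tau_D\tilde f_D\le\tau_0,\qquad\int_{\tau_D>K}\tilde f_D\le(\tau_0/K)^b\le\rho\delta .\tag{9}$$

**Accuracy.** Draw $S\sim\nu_D$ and $G\sim q_{H_S}$, without rejection. Lemma 14 applies because $\sum_i\mu_D(a_i)\le d\le K$. On its event, $F_{H_D}(S,\cdot)=q_{H_S}$ and $\mathbb E[\tau_D\mid S]\le\frac32md$.

By Markov's inequality and Lemma 15(a), with probability at least $1-3\rho^2-\rho/8$ that event holds, $\tau_D\le\tau_0$, and $\hat\mu(x)$ is accurate. The factor multiplying $f_D$ is then at least $1-\rho/2$. So $\tilde f_D$ gives mass at least $1-\rho$ to accurate outputs. Together with $Z_D\le1$, this proves accuracy. It also shows that $Z_D\ge1-\rho$.

**Privacy.** Write $\mu=\mu_D(a)\le1$. Then $\tau_D\le\tau_{D+a}\le(1+\mu)\tau_D$ and $\mu\le2\Lambda$. Lemma 13 gives
$$-(5B+b+\tau_D/K)\Lambda\le\log\frac{\tilde f_{D+a}}{\tilde f_D}\le5B\Lambda .$$
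By (9), $\mathbb E_{P_D}\tau_D\le K$. Averaging the ratio under $P_D$ and using Jensen's inequality yields
$$-(5B+b+1)\Lambda\le\log(Z_{D+a}/Z_D)\le5B\Lambda .$$

Let $C=10B+b+1$. The ratio of normalized densities is at most $e^{C\Lambda}$ everywhere. It is at least $e^{-C\Lambda}$ outside the event $\{\tau_D>K\}$, whose $P_D$-probability is at most $\delta$ by (9). So the $\delta$-overhead is $C$, which is $O(\sqrt{\log(1/\delta)}+\log d)$ for fixed $\alpha$ and $\rho$. ∎

### B.4 Proof of the upper bound in Theorem 8

A report with $0$-overhead $C$ is $(C/\lambda)$-DP. Proposition 7 therefore handles the case $d+L\le k$. It remains to show that $\lambda\ge2m/\epsilon$ suffices in every dimension, where $m=\lceil144k\rceil$.

Keep each point independently with probability $p=\epsilon/2$, and let $\zeta_i$ indicate that $a_i$ is kept. Set $\tilde H=\lambda I+p^{-1}\sum_i\zeta_ia_ia_i^T$. Draw $G\sim q_{\tilde H}$ and publish $\hat\mu(x)=\|G^Tx\|^2/m$.

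**Privacy.** Since $p\lambda\ge m$,
$$0\le q_{\tilde H+aa^T/p}\le(1+1/m)^{m/2}q_{\tilde H}\le2q_{\tilde H}.$$
Adding $a$ to the dataset thus multiplies the output density by a factor in $[1-p,1+p]\subset[e^{-\epsilon},e^\epsilon]$.

**Accuracy.** Fix $x\ne0$. Let $\mu=\mu_D(x)$, $v=H_D^{-1}x$, and
$$w=(H_D-\tilde H)v=\sum_i(1-\zeta_i/p)\langle a_i,v\rangle a_i .$$
Expanding $x=\tilde Hv+w$ gives
$$x^T\tilde H^{-1}x=\mu+v^Tw+w^T\tilde H^{-1}w,\qquad0\le w^T\tilde H^{-1}w\le\|w\|^2/\lambda .$$

We have $\langle a_i,v\rangle^2\le\mu/\lambda$ and $\sum_i\langle a_i,v\rangle^2\le\mu$. So each of $v^Tw/\mu$ and $w/\sqrt{\lambda\mu}$ is a sum of independent centered terms of norm at most $1/m$, with total variance at most $1/m$. By Lemma 15(b), each has norm at most $\alpha/4$ except with probability $2\rho^4$.

On both events, $|x^T\tilde H^{-1}x/\mu-1|\le\alpha/3$. With Lemma 15(a), the failure probability is at most $4\rho^4+2\rho^2\le\rho$. ∎

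## C Technical Lemmas

**Lemma 15** (Standard facts).

**(a)** For $0<t<1$, $\Pr[|\chi^2_m/m-1|>t]\le2e^{-mt^2/8}$. Also, $|y-1|\le\alpha/3$ implies $y=e^{\pm\alpha/2}$. Hence, for $m\ge144k$, we have $\chi^2_m/m=e^{\pm\alpha/2}$ except with probability at most $2\rho^2$.

**(b)** (Pinelis, 1994.) Let $X_i$ be independent centered vectors in a Hilbert space, with $\|X_i\|\le c$ and $\sum_i\mathbb E\|X_i\|^2\le v$. Then
$$\Pr\Big[\Big\|\sum_iX_i\Big\|>t\Big]\le2\exp\Big(-\frac{t^2}{2v+2ct/3}\Big).$$

**(c)** (Tropp, 2012, Lemma 3.4.) Independent symmetric random matrices $X_i$ with finite exponential moments satisfy
$$\mathbb E\operatorname{tr}\exp\Big(\sum_iX_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log\mathbb E\,e^{X_i}\Big).$$

**(d)** (Muirhead, 1982, Chapters 2 and 3.) The measure $\iota(dY)=\det(Y)^{-(d+1)/2}\,dY$ on positive definite matrices is invariant under $Y\mapsto AYA^T$ for invertible $A$. Under $\iota$, the log-eigenvalues have density proportional to $\prod_{i<j}|\sinh((s_i-s_j)/2)|$. If $X$ is a standard Gaussian $d\times m$ matrix with $m\ge d$, then the Wishart matrix $XX^T/m$ has $\iota$-density proportional to $\det(Y)^{m/2}e^{-m\operatorname{tr}(Y)/2}$.
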